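# Parallel Market Scoring Rules Can Amplify Disagreement: A Tight Worst-Case Exponent for Myopic Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Das showed that a binary market scoring rule (MSR) with myopic risk-averse agents is an opinion pool, so its price stays within the range of the opening price and the agents' beliefs. We determine how much of this guarantee survives when $k$ such markets run side by side and the agents may disagree about correlations. Each of $n$ agents trades once, beliefs have full support, utilities satisfy standard regularity conditions, and opening prices are bounded away from 0 and 1. If every agent's vector of marginal probabilities is within Euclidean distance $\varepsilon$ of the opening prices, then no price moves by more than $A\varepsilon$, and the best possible factor is
$$A=\min\{n,\,k^{k^2}\}^{1/2+o(1)}$$
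for every well-behaved MSR. The lower bound needs only identical agents with constant absolute risk aversion and differing beliefs. For the logarithmic rule, we construct agents who all give one event probability exactly $0.99$ and agree on the other marginals to within $k^{-(1/2-o(1))k^2}$, yet the long-run average price of that event is $O(1/k)$, even under random arrivals. The example uses extremely many agents of extremely low risk tolerance, and we show that both features are necessary.

## 1 Introduction

If everyone trading in a prediction market nearly agrees on the probability of an event, must its price stay near that probability? For a single binary market, Chakraborty and Das [2015] give a strong positive answer. They prove that a well-behaved *market scoring rule* (MSR), facing a sequence of myopic risk-averse agents, satisfies the axioms of an *opinion pool*. One of these axioms is boundedness: the price never leaves the interval spanned by the opening price and the beliefs. The guarantee holds regardless of the number of agents, their order, and their degrees of risk aversion.

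A platform usually lists many binary markets, and an agent cares about her total wealth across them. She may then buy a security that she considers fairly priced, because it hedges another position. The next agent, who sees the correlations differently, may correct that price and disturb a third. The question is how far such disturbances can accumulate.

In this paper, we answer that question up to an $o(1)$ term in the exponent. Section 3 states the result: with $k$ markets and $n$ one-shot agents, the worst-case ratio of price displacement to disagreement is $\min\{n,k^{k^2}\}^{1/2+o(1)}$, under the regularity assumptions of Section 2. Section 3.1 gives the upper bound. It shows that boundedness survives up to a factor that does not depend on the number of agents, their utilities, or their views on correlation. Section 3.2 gives the matching example. It uses constant absolute risk aversion (CARA) and applies to the logarithmic MSR (LMSR). This is the very combination under which each market, run alone, is an exact logarithmic opinion pool.

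### 1.1 Related Work

MSRs are due to Hanson [2003]. Our starting point is Theorem 1 of Chakraborty and Das [2015], which covers $k=1$; our Lemma 1 is the vector form of their risk-neutral probability equation. Abernethy et al. [2014] obtain an averaging rule for many securities when CARA agents have beliefs in the market maker's exponential family. Dudík et al. [2017] analyze bias and convergence for general cost functions, including a sum of independent binary LMSRs. Their agents also share one exponential family, so an agent's expected payoffs determine her entire belief. Disagreement about correlations at equal marginals, which drives our example, cannot occur in these models. Yu et al. [2022] study limiting prices under repeated trading, and Rana et al. [2026] design market makers for joint contracts. We know of no earlier bound, upper or lower, on the amplification studied here for $k\ge2$.

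Our upper bound is a relative of boundedness theorems for the perceptron (Block and Levin [1970], Amaldi and Hauser [2005]) and for projections onto finitely many affine subspaces or polyhedra (Aharoni et al. [1984], Meshulam [1996], Bauschke and Tung [2025]). Those theorems concern Euclidean updates from a fixed finite family, whereas our agents generate an infinite family of nonlinear updates. Our proof rounds the price vector without reversing its sign against any short integer vector, in the spirit of Frank and Tardos [1987].

The lower bound uses the ill-conditioned matrices of Alon and Vu [1997], which extend a construction of Håstad [1994]. One such matrix supplies a factor $k^{\Theta(k)}$. This is also the scale of the smallest gap between two disjoint 0/1 polytopes (see Deza et al. [2023]). We compound nearly $k$ such factors within $k$ dimensions by reusing coordinates, somewhat as occupied memory is reused in catalytic computation (Buhrman et al. [2014]).

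## 2 Model and definitions

There are $k$ binary events, described by $X\in\Omega=\{-1,1\}^k$. We use centered coordinates, so a probability or price $p$ is recorded as $2p-1\in[-1,1]$. The norm $\|\cdot\|$ is Euclidean.

### 2.1 Parallel Market Scoring Rules

Each event has its own copy of one MSR. We assume that the rule is *well-behaved* in the sense of Chakraborty and Das. That is, it is generated by a continuous function $g:[-1,1]\to\mathbb R$ that is thrice differentiable, with $g''>0$, on $(-1,1)$. For LMSR with loss parameter $b$, we have $g''(t)=b/(1-t^2)$. For an interior price vector $q$, put
$$G(q)=\sum_j g(q^{(j)}),\qquad S(q,x)=G(q)+\nabla G(q)\cdot(x-q),\qquad D(y,q)=G(y)-S(q,y).$$
Thus $S$ is the total score and $D\ge0$ is the Bregman divergence. Scores at boundary prices are defined by limits and may be $-\infty$.

An agent who moves the prices from $q$ to $q'$ receives $c(X)=S(q',X)-S(q,X)$. With $\delta=\nabla G(q')-\nabla G(q)$, the affine function $c$ satisfies
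$$c(y)=\delta\cdot(y-q')+D(q',q)=D(y,q)-D(y,q'),\qquad y\in[-1,1]^k. \tag{1}$$

Agent $i$ has a belief $P_i$ with full support on $\Omega$. Its mean $m_i$ lists her marginals. Her utility $u_i$ satisfies $u_i'>0$ and $u_i''<0$ on $(c_i^{\min},\infty)$, where $c_i^{\min}\in[-\infty,0)$. If $c_i^{\min}$ is finite, we require $u_i'\to\infty$ there, define $u_i(c_i^{\min})$ as a limit, and assign utility $-\infty$ to lower wealth. This class includes logarithmic utility and both utilities characterized by Chakraborty and Das. One of the latter is the CARA utility $\tau(1-e^{-c/\tau})$ with risk tolerance $\tau$.

Starting from opening prices $q_0$, each agent trades once. Agent $i$ moves the prices from $q_{i-1}$ to a vector $q_i$ that maximizes $\mathbb E_{P_i}u_i(c(X))$.

### 2.2 Amplification

Fix the rule $g$ and a constant $\gamma\in(0,1)$. All asymptotic notation may depend on these two choices and on nothing else.

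**Definition 1.** *The* amplification factor *$A(k,n)$ is the least $A$ such that, for every $q_0\in[-\gamma,\gamma]^k$ and every sequence of at most $n$ agents,*
$$\max_i\|q_i-q_0\|_\infty\le A\max_i\|m_i-q_0\|.$$

The boundedness theorem of Chakraborty and Das gives $A(1,n)\le1$.

We will use the following constants. Let $d=(1-\gamma)/2$. Choose $0<\lambda\le\Lambda$ with $\lambda\le g''/2\le\Lambda$ on $[-\gamma-d,\gamma+d]$, and let $\kappa=\sqrt{\Lambda/\lambda}$. On the box $[-\gamma-d,\gamma+d]^k$,
$$\lambda\|y-q\|^2\le D(y,q)\le\Lambda\|y-q\|^2,\qquad \|\nabla G(y)-\nabla G(q)\|\le2\Lambda\|y-q\|. \tag{2}$$
Finally, let $M=k^{k/2}$ and $\mathcal A=\{a\in\mathbb Z^k:0<\|a\|\le M\}$.

## 3 Behavior of parallel MSRs with risk-averse myopic agents

We begin with a single trade and then state the main result. Complete proofs of all statements are in the Supplementary Material below.

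**Lemma 1.** *From any interior $q$, an agent with belief $P$ and utility $u$ has an optimal trade. Every optimal $q'$ is interior and satisfies*
$$q'=\mathbb E_QX,\qquad\text{where } Q(x)\propto P(x)\,u'(c(x)).$$

**Lemma 2.** *Let $m=\mathbb E_PX$. For an optimal trade, $\delta$ is a nonnegative combination of vectors $a\in\mathcal A$ that satisfy $a\cdot(m-q')\ge0$. In particular, $\delta\cdot(m-q')\ge0$ and $D(m,q')\le D(m,q)$.*

For $k=1$, Lemma 2 says that the price moves toward the agent's belief without passing it. For general $k$, it reduces all utilities and all correlation structures to one finite set of directions.

**Theorem 1.** *For every well-behaved MSR and every $\gamma\in(0,1)$,*
$$A(k,n)=\min\{n,\,k^{k^2}\}^{1/2+o(1)}\qquad\text{as }\min\{n,k\}\to\infty.$$

The next two subsections give the two halves of this theorem.

### 3.1 Bounded amplification for general risk-averse utilities

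**Theorem 2.** *For every well-behaved MSR and all $k,n\ge1$,*
$$A(k,n)\le\frac{16\kappa}{d}\,\min\left\{\kappa^2\sqrt n,\ (4\kappa)^k k^{k^2/2}\right\}.$$
*If all agents have CARA utility with risk tolerance at least $\tau$, the inequality in Definition 1 also holds with the factor $\frac{16\kappa^2}{d}\big(1+\Lambda\sqrt{k/(\lambda\tau)}\big)$.*

**Proof sketch.** Let $\varepsilon$ bound the disagreement. One trade raises $D(q_0,\cdot)$ by $O(\varepsilon^2)$, which gives the $\sqrt n$ bound. For the bound that is independent of $n$, we round the new price to a nearby point $y$. The rounding rewards $y-q_0$ for being orthogonal to many vectors of $\mathcal A$. With suitable rewards, $a\cdot(m-q')\ge0$ implies $a\cdot(q_0-y)\ge0$ with no error term. Lemma 2 then yields a potential that no trade can increase. □

**Liquidity and risk tolerance:** For LMSR, $\lambda$ and $\Lambda$ are proportional to $b$, so the last bound is of order $1+\sqrt{kb/\tau}$. Large amplification by CARA agents therefore requires markets that are deep relative to some agent's risk tolerance.

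### 3.2 Price collapse for constant absolute risk aversion (CARA) utility

Let $y^*=(-1,0,\dots,0)$. In ordinary units, this vector prices the first event at $0$ and all others at $1/2$. Let $n_0=k^{k^2+7}$.

**Theorem 3.** *Suppose that the MSR is well-behaved and $\inf g''>0$, as for LMSR and the quadratic rule. For all large $k$, there are opening prices $q_0\in[-\gamma,\gamma]^k$ and a list of at most $k$ full-support beliefs with the following properties.*

1. *The first coordinate of $q_0$, and of every belief's mean, is $\gamma$. All but two of the means equal $q_0$. The other two are within $\varepsilon_k\le k^{-(1/2-o(1))k^2}$ of $q_0$.*
2. *Let all agents have CARA utility with $\tau=1/n_0$. Assign their beliefs from the list, either cyclically or independently and uniformly at random. Then, uniformly over $n\ge n_0$,*
$$\frac1n\sum_{i=1}^n\mathbb E\|q_i-y^*\|=O(1/k).$$

Taking $\gamma=0.98$ gives the example in the abstract. The theorem rests on the following construction.

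**Lemma 3.** *For all large $k$, there are $q_0\in[-\gamma,\gamma]^k$ and at most $k$ pairs $(F_s,P_s^\circ)$, where $F_s$ is an affine subspace of $\mathbb R^k$ and $P_s^\circ$ is a distribution on $\Omega\cap F_s$, such that:*

1. *The vector $q_0$ and the means of the $P_s^\circ$ satisfy property 1 of Theorem 3.*
2. *Each $P_s^\circ$ gives probability at least $\frac{1-\gamma}{2}4^{-k}$ to each of two outcomes whose midpoint is $y^*$.*
3. *For every $q\in\mathbb R^k$, $\ \|q-y^*\|\le kM^k\max_s\operatorname{dist}(q,F_s)$.*

**Proof sketch of Theorem 3.** An agent who is nearly certain that $X\in F_s$ regards prices outside $F_s$ as almost an arbitrage. If she is very risk-averse, she takes that opportunity but makes hardly any risky bet on her own marginals. The prices therefore approach all the subspaces $F_s$ at once. Every $F_s$ passes extremely close to $q_0$, but their only common point is $y^*$. □

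**Necessity of the parameters:** By Theorem 2, turning disagreement $\varepsilon$ into a price change of constant size requires $\varepsilon\ge k^{-(1/2+o(1))k^2}$ and $n=\Omega(\varepsilon^{-2})$. For CARA agents and small $\varepsilon$, it also requires $\tau=O(k\varepsilon^2)$. Hence the disagreement in Theorem 3 is as small as possible. Given that disagreement, the horizon and the risk tolerance are also optimal. All three statements hold up to a factor $1+o(1)$ in the exponent.

## 4 Discussion and future work

The boundedness of a binary MSR extends to any fixed number of parallel markets, at a cost of $k^{(1/2+o(1))k^2}$ in the worst case. No choice of well-behaved binary rule improves the exponent. Neither does restricting attention to identical CARA utilities.

Our example is asymptotic, and its agents hold nearly dogmatic views about dependence. It marks the limit of assumption-free guarantees and is not meant as a model of a typical platform. We have not determined the amplification for small $k$, for logarithmic utility alone, or for agents who return to the market with earlier holdings.

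## References

J. Abernethy, S. Kutty, S. Lahaie, and R. Sami. Information aggregation in exponential family markets. *EC*, 2014.

R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 103:134–138, 1984.

N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Math. Oper. Res.*, 30:939–955, 2005.

H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 26:229–235, 1970.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

M. Chakraborty and S. Das. Market scoring rules act as opinion pools for risk-averse agents. *NIPS*, 2015.

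A. Deza, S. Onn, S. Pokutta, and L. Pournin. Kissing polytopes. arXiv:2305.18597, 2023.

M. Dudík, S. Lahaie, R. Rogers, and J. W. Vaughan. A decomposition of forecast error in prediction markets. *NIPS*, 2017.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5:107–119, 2003.

J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7:484–492, 1994.

R. Meshulam. On products of projections. *Discrete Math.*, 154:307–310, 1996.

R. Rana, V. Nadkarni, N. Moshrefi, and P. Viswanath. ParlayMarket: automated market making for parlay-style joint contracts. arXiv:2603.22596, 2026.

D. Yu, J. Gao, W. Wu, and Z. Wang. Price interpretability of prediction markets: a convergence analysis. arXiv:2205.08913, 2022.

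---

# Supplementary Material

## S1 A single trade

**Proof of Lemma 1.** Expected utility is upper semicontinuous in $q'\in[-1,1]^k$ and finite at $q'=q$, so a maximizer exists. By full support, all its payoffs are finite. Hence $\theta'=\nabla G(q')$ is finite, with one-sided derivatives used at the boundary.

Let $C(\theta)=\max_{y\in[-1,1]^k}[\theta\cdot y-G(y)]$. This function is convex and differentiable on $\mathbb R^k$, and $y=\nabla C(\theta)$ is the maximizing point. Optimality of $y$ gives $(\theta-\nabla G(y))\cdot(x-y)\le0$ for all $x\in\Omega$. Equivalently, $\theta\cdot x-C(\theta)\le S(y,x)$. For $\theta=\theta'$, we have $y=q'$ and equality holds. Thus $\theta'$ maximizes
$$\sum_xP(x)\,u\big(\theta\cdot x-C(\theta)-S(q,x)\big)$$
over all $\theta\in\mathbb R^k$.

Moving $\theta'$ a fraction $t$ of the way toward $\nabla G(q)$ gives payoffs at least $(1-t)c(x)$, by concavity. If some $c(x)$ equaled a finite $c^{\min}<0$, the infinite marginal utility there would make a small such move profitable. So all payoffs exceed $c^{\min}$, and the first-order condition applies:
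$$\sum_xP(x)u'(c(x))(x-q')=0.$$
Hence $q'=\mathbb E_QX$. This point is interior because $Q$ has full support. □

We will use the following fact twice.

**Cofactor fact.** *If $z_1,\dots,z_k\in\{0,\pm1\}^k$ form a basis, there are $a_1,\dots,a_k\in\mathcal A$ and $\Delta>0$ with $a_l\cdot z_j=\Delta$ for $l=j$ and $a_l\cdot z_j=0$ otherwise.*

To see this, let $Z$ have columns $z_j$, put $\Delta=|\det Z|$, and take the rows of $\Delta Z^{-1}$. They are integer vectors. The length of row $l$ is the $(k-1)$-dimensional volume spanned by the $z_j$ with $j\ne l$, which is at most $M$ by Hadamard's inequality.

**Proof of Lemma 2.** List each unordered pair $\{x,x'\}\subset\Omega$ once, labeled so that $\delta\cdot x\ge\delta\cdot x'$. By Lemma 1,
$$m-q'=\sum_{\{x,x'\}}\big[P(x)Q(x')-P(x')Q(x)\big](x-x').$$
Each bracket is nonnegative, because $c(x)\ge c(x')$ and $u'$ is decreasing. Thus $m-q'$ lies in the cone generated by the vectors $z\in\{0,\pm1\}^k$ with $\delta\cdot z\ge0$.

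By Carathéodory's theorem, $m-q'$ is a nonnegative combination of linearly independent such vectors. Add signed unit vectors to extend them to a basis $z_1,\dots,z_k$ with every $\delta\cdot z_l\ge0$. The vectors from the cofactor fact satisfy
$$a_l\cdot(m-q')\ge0,\qquad \delta=\sum_l\frac{\delta\cdot z_l}{\Delta}\,a_l.$$
It follows that $\delta\cdot(m-q')\ge0$. By (1), $D(m,q)-D(m,q')=c(m)\ge0$. □

For a CARA agent, Lemma 1 gives $c(x)=\text{const}-\tau\ln(Q(x)/P(x))$. Let $R$ be any distribution on $\Omega$, with mean $y$. Taking expectations under $R$ and under $Q$ and subtracting, we obtain
$$\delta\cdot(y-q')=\tau\big[\mathrm{KL}(Q\|P)+\mathrm{KL}(R\|Q)-\mathrm{KL}(R\|P)\big]. \tag{3}$$

## S2 The upper bound

**Proof of Theorem 2.** Take any $\varepsilon>0$ with $\|m_i-q_0\|\le\varepsilon$ for all $i$. Let $L=4\kappa M$, and let $E\ge1$ be one of
$$E_1=\kappa^2\sqrt n,\qquad E_2=\kappa\big(1+\Lambda\sqrt{k/(\lambda\tau)}\big),\qquad E_3=L^k,$$
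where $E_2$ is allowed only in the CARA case. We must show that $\|q_i-q_0\|_\infty\le16\kappa\varepsilon E/d$. If $\varepsilon E>d/(8\kappa)$, the right side exceeds $2$ and there is nothing to prove. Assume therefore that
$$\varepsilon E\le d/(8\kappa). \tag{4}$$
We prove by induction that $\|q_i-q_0\|\le\varepsilon E$. Let $B$ be the closed ball of radius $d$ about $q_0$. The estimates (2) hold on $B$.

**Localization.** Suppose that the claim holds through step $i-1$. Then $\|q_{i-1}-m_i\|\le2\varepsilon E$. Lemma 2, (2) and (4) give
$$D(m_i,q_i)\le D(m_i,q_{i-1})\le\lambda(d/4)^2.$$
The function $D(m_i,\cdot)$ increases along rays from $m_i$, and $\|m_i-q_0\|\le d/8$. So (2) forces $\|q_i-m_i\|\le d/4$. Thus $q_0,\dots,q_i$ all lie within $d/2$ of $q_0$. Below, $q\to q'$ denotes any of the first $i$ trades, and $m$ is the mean of that agent's belief.

**Case $E=E_1$.** Put $t=\|q'-q\|$. By (1) and (2),
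$$\begin{aligned}D(q_0,q')-D(q_0,q)&=\delta\cdot(m-q_0)-D(q',q)-\delta\cdot(m-q')\\&\le2\Lambda\varepsilon t-\lambda t^2-\delta\cdot(m-q')\\&\le\Lambda^2\varepsilon^2/\lambda-\delta\cdot(m-q').\end{aligned} \tag{5}$$
Lemma 2 gives $\delta\cdot(m-q')\ge0$. Summing over the trades yields $\lambda\|q_i-q_0\|^2\le n\Lambda^2\varepsilon^2/\lambda$, as required.

**Case $E=E_2$.** Apply (3) with $R=P$, and then Pinsker's inequality:
$$\delta\cdot(m-q')\ge\tau\|P-Q\|_1^2\ge\tau\|m-q'\|^2/k.$$
By (5), a trade can increase $D(q_0,\cdot)$ only if $\|m-q'\|\le\Lambda\varepsilon\sqrt{k/(\lambda\tau)}$. In that event, (2) gives $D(q_0,q')\le\lambda\varepsilon^2E_2^2$. Hence $D(q_0,q_i)\le\lambda\varepsilon^2E_2^2$, and the claim follows from (2).

**Case $E=E_3$.** For $v\in\mathbb R^k$, define
$$W(v)=\max\frac{L^j}{\operatorname{vol}(a_1,\dots,a_j)}.$$
The maximum is over linearly independent lists $a_1,\dots,a_j\in\mathcal A$ orthogonal to $v$. Here vol is the square root of the Gram determinant, and the empty list has value $1$. These Gram determinants are positive integers, so $1\le W\le L^k$. Each nonempty superlevel set of $W$ is a finite union of subspaces, so $W$ is upper semicontinuous. We may therefore define
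$$V(q)=D(q_0,q)+\max_{y\in B}\big[\lambda\varepsilon^2W(y-q_0)^2-D(y,q)\big]. \tag{6}$$
Taking $y=q$ shows that $V(q)\ge D(q_0,q)$ on $B$. Also, $V(q_0)\le\lambda\varepsilon^2L^{2k}$. It thus suffices to prove $V(q')\le V(q)$.

Let $y$ attain the maximum in (6) at $q'$. Let $a_1,\dots,a_j$ attain $w=W(y-q_0)$. The maximum is positive, so (2) gives $\|y-q'\|\le\varepsilon w$. We claim that
$$a\in\mathcal A,\quad a\cdot(m-q')\ge0\quad\Longrightarrow\quad a\cdot(q_0-y)\ge0. \tag{7}$$

Suppose that some $a$ violates (7). Then
$$0<a\cdot(y-q_0)=a\cdot(y-q')+a\cdot(q'-m)+a\cdot(m-q_0)\le2M\varepsilon w.$$
In particular, $a$ is outside the span of $a_1,\dots,a_j$. Let $a^\perp$ be its component orthogonal to that span, and let $\sigma=\|a^\perp\|\in(0,M]$. Put
$$y'=y-\frac{a\cdot(y-q_0)}{\sigma^2}\,a^\perp,\qquad w'=\frac{Lw}{\sigma}\ge4w.$$
The vector $y'-q_0$ is orthogonal to $a_1,\dots,a_j,a$, and appending $a$ multiplies the volume by $\sigma$. Hence $w'\le W(y'-q_0)\le L^k$. Moreover,
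$$\|y'-q'\|\le\varepsilon w+\frac{2M\varepsilon w}{\sigma}\le\frac{3M\varepsilon w}{\sigma}=\frac{3\varepsilon w'}{4\kappa}.$$
By (4), this is less than $d/2$, so $y'\in B$. By (2), the bracket in (6) at the pair $(y',q')$ is at least
$$\lambda\varepsilon^2w'^2\left(1-\tfrac9{16}\right)\ge7\lambda\varepsilon^2w^2.$$
Its value at $(y,q')$ is at most $\lambda\varepsilon^2w^2$. This contradicts the choice of $y$ and proves (7).

Lemma 2 and (7) now give $\delta\cdot(q_0-y)\ge0$. Use the same $y$ as a candidate in $V(q)$ and apply (1):
$$V(q)-V(q')\ge c(q_0)-c(y)=\delta\cdot(q_0-y)\ge0.$$
This completes the induction in all three cases. □

## S3 The lower bound

### S3.1 Construction of the beliefs

We use one external result.

**Theorem (Alon and Vu [1997]).** *The largest absolute value of an entry of $H^{-1}$, over all invertible $h\times h$ matrices $H$ with entries in $\{0,1\}$, is $h^{(1/2+o(1))h}$.*

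**Proof of Lemma 3.** Put $\pi=(1+\gamma)/2$ and
$$h=\lfloor k/\ln k\rfloor,\qquad r=\lfloor\ln k-\sqrt{\ln k}\rfloor,\qquad N=\lfloor(k-1-rh)/2\rfloor,\qquad T=r(h-1).$$
Then $r\to\infty$, $rh\sim k$, $\ln h\sim\ln k$, and $h/N\to0$. Split coordinates $2,\dots,k$ into two sets $I_+,I_-$ of size $N$, a further $r$ *blocks* of size $h$, and at most one leftover coordinate. The vectors in Steps 1 and 2 live on these $k-1$ coordinates.

**Step 1: One block.** Take an extremal matrix $H$, and let $(H^{-1})_{ij}$ be an entry of largest absolute value. Let $e$ be the $i$th unit vector, let $f$ be row $j$ of $H$, and let $\rho=1/(H^{-1})_{ij}$. Thus $|\rho|=h^{-(1/2+o(1))h}\le1/2$.

Call the other $h-1$ rows of $H$ *storage vectors*. Row $i$ of the identity $H^{-1}H=I$ shows that
$$f-\rho e\ \text{ is a combination of the storage vectors with coefficients in }[-1,1]. \tag{8}$$
In particular, $e$ and the storage vectors form a basis of $\mathbb R^h$.

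Place a copy of this system in each block. Enumerate all the storage vectors as $v_1,\dots,v_T$, and let $v_0$ be the indicator of $I_+$. The vectors $v_0,\dots,v_T$ and the $r$ copies of $e$ are linearly independent. Define
$$\eta=(-\rho)^{r-2},\qquad \mu=\frac{2\pi}{N}\sum_{j=0}^T\eta^jv_j,\qquad \mu^-=\mu-\frac{2\pi}{N}\eta^Tv_T,\qquad q_0=(\gamma,\mu).$$
For large $k$, we have $\|\mu\|_\infty\le4/N\le\min\{\gamma,1/2\}$. Since $\|v_T\|\le\sqrt h$,
$$\varepsilon_k:=\|\mu-\mu^-\|\le|\rho|^{(r-2)r(h-1)}=k^{-(1/2+o(1))k^2}. \tag{9}$$

**Step 2: Linking consecutive vectors.** Fix $s\in\{0,\dots,T-1\}$. Choose $r-2$ blocks that contain neither $v_s$ nor $v_{s+1}$. Write $e^j,f^j$, for $1\le j\le r-2$, for their copies of $e,f$. Define
$$\ell_0=v_s+f^1,\qquad \ell_j=e^j+f^{j+1}\ \ (1\le j\le r-3),\qquad \ell_{r-2}=e^{r-2}+v_{s+1}.$$
Each is a 0/1 vector, because its two summands have disjoint supports. Let $o_s$ be the all-ones vector, and put
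$$Z_s=\{v_j:j\ne s,s+1\}\cup\{\ell_0,\dots,\ell_{r-2}\},\qquad \mu_s=\mu.$$

For $s\in\{T,T+1\}$, put $Z_s=\{v_0,\dots,v_{T-1}\}$ and $\mu_s=\mu^-$. Let $o_T$ be the all-ones vector, and obtain $o_{T+1}$ from it by negating one coordinate in $I_-$.

For every $s\le T+1$, let $U_s=\operatorname{span}(Z_s\cup\{o_s\})$. All vectors of $Z_s$ vanish on $I_-$. We establish two properties.

*(a) One can write $\mu_s=\sum_{z\in Z_s}\beta_zz$ with $\sum_z|\beta_z|\le1/2$.*

For $s\ge T$ this is immediate. For $s<T$, telescoping gives
$$v_s+\eta v_{s+1}=\sum_{j=0}^{r-2}(-\rho)^j\ell_j-\sum_{j=1}^{r-2}(-\rho)^{j-1}(f^j-\rho e^j).$$
All storage vectors of the chosen blocks belong to $Z_s$. By (8), the right side is therefore a combination of $Z_s$ whose coefficients have total absolute value at most $2+2(h-1)=2h$. Substituting into $\mu$ gives a total of at most $(2/N)(2+2h)$, which is below $1/2$ for large $k$.

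*(b) The intersection of $U_0,\dots,U_{T+1}$ is $\{0\}$.*

Let $v$ lie in the intersection. On $I_-$, it is a multiple of both $o_T$ and $o_{T+1}$, so it vanishes there. Consequently $v\in\operatorname{span}Z_s$ for every $s$. The case $s=T$ gives $v=\sum_{j=0}^Tx_jv_j$ with $x_T=0$.

Now fix $s<T$ and write $v$ as a combination of $Z_s$, with coefficient $\alpha_j$ on $\ell_j$. Use (8) to expand it in the independent family of Step 1. The coefficient of $e^j$ is $\rho\alpha_{j-1}+\alpha_j$, and this must vanish. The coefficients of $v_s$ and $v_{s+1}$ are then $\alpha_0$ and $\alpha_{r-2}=\eta\alpha_0$. Hence $x_{s+1}=\eta x_s$ for every $s<T$. Since $\eta\ne0$ and $x_T=0$, we conclude that $v=0$.

**Step 3: The beliefs.** For $s\le T+1$, let $F_s=\mathbb R\times U_s$. Under $P_s^\circ$, let $X_1=1$ with probability $\pi$, independently of the other coordinates. Distribute those coordinates as follows, using the coefficients from (a).

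- For each $z\in Z_s$ with $\beta_z\ne0$, put mass $|\beta_z|/2$ on each of $\operatorname{sgn}(\beta_z)\,o_s$ and $-\operatorname{sgn}(\beta_z)(o_s-2z)$.
- Divide the remaining mass, which is at least $1/2$, equally between $o_s$ and $-o_s$.

All these points are $\pm1$ vectors in $U_s$. The pair associated with $z$ contributes $\beta_zz$ to the mean, so $P_s^\circ$ has mean $(\gamma,\mu_s)$. Each of the outcomes $(-1,\pm o_s)$ has probability at least $(1-\pi)/4$.

One more belief connects the first event to the others. Let
$$F_{T+2}=\Big\{x:\ x_1+1=\sum_{j\in I_+}x_j-\sum_{j\in I_-}x_j\Big\}.$$
Match $I_+$ with $I_-$ to form $N$ pairs. To sample from $P_{T+2}^\circ$, make the following draws independently.

- Draw $X_1$, equal to $1$ with probability $\pi$.
- Draw a sign $\zeta$ with mean $\pi/(N-\pi)$.
- Draw one of the $N$ pairs uniformly.
- Draw each coordinate outside $\{1\}\cup I_+\cup I_-$ with the mean prescribed by $\mu$.

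Set all coordinates in $I_+\cup I_-$ to $\zeta$, except that the chosen pair is set to $(1,-1)$ if $X_1=1$. The resulting outcome lies in $F_{T+2}$. A coordinate in $I_\pm$ has mean
$$\Big(1-\frac\pi N\Big)\frac{\pi}{N-\pi}\pm\frac\pi N.$$
This is $2\pi/N$ on $I_+$ and $0$ on $I_-$, so $P_{T+2}^\circ$ has mean $q_0$. Each of the outcomes $(-1,\pm o_T)$ has probability at least $(1-\pi)4^{-k}$.

There are $T+3\le k$ beliefs in all. Together with (9), this proves properties 1 and 2.

**Step 4: The distance bound.** By (b) and the equation of $F_{T+2}$, the only point common to all the $F_s$ is $y^*$.

The normal space of each $F_s$ is spanned by vectors of $\mathcal A$. This is clear for $F_{T+2}$. Every other $F_s$ has a basis of $\{0,\pm1\}$ vectors; extend it by unit vectors and apply the cofactor fact.

Since the intersection is a single point, we can choose $k$ independent vectors $a_1,\dots,a_k\in\mathcal A$ among these normals. Each satisfies
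$$|a_l\cdot(q-y^*)|\le M\max_s\operatorname{dist}(q,F_s).$$
The matrix with rows $a_l$ has determinant at least $1$ in absolute value. By Hadamard's inequality, every column of its inverse has length at most $M^{k-1}$. Property 3 follows. □

### S3.2 The price process

**Proof of Theorem 3.** Let $\xi=e^{-n_0}$. Mix each $P_s^\circ$, with weight $1-\xi$, with the product distribution that has the same mean. The resulting beliefs have full support and unchanged means, so property 1 holds.

Let $s(i)$ be the index of agent $i$'s belief $P_i$, and let $Q_i$ be her distribution from Lemma 1. Let $R_i$ be uniform on the two outcomes in property 2 of Lemma 3. It has mean $y^*$, and
$$\mathrm{KL}(R_i\|P_i)\le\Gamma:=\ln\frac{2\cdot4^k}{1-\gamma}=O(k).$$
By (1) and (3),
$$D(y^*,q_{i-1})-D(y^*,q_i)\ge D(q_i,q_{i-1})+\tau\,\mathrm{KL}(Q_i\|P_i)-\tau\Gamma.$$
We have $D(y^*,q_0)=O(k)$ and $n\tau\ge1$. Summing therefore gives, for every order of arrival,
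$$\sum_{i=1}^{2n}\big[D(q_i,q_{i-1})+\tau\,\mathrm{KL}(Q_i\|P_i)\big]\le D(y^*,q_0)+2n\tau\Gamma=O(kn\tau). \tag{10}$$

**Steps are short on average.** Since $\inf g''>0$,
$$\|q_i-q_{i-1}\|^2=O\big(D(q_i,q_{i-1})\big). \tag{11}$$
This is the only use of that assumption. By (10) and Cauchy–Schwarz,
$$\sum_{i\le2n}\|q_i-q_{i-1}\|=O(n\sqrt{k\tau}).$$

**Agents leave the prices near their own subspaces.** Let $\nu_i=Q_i(\Omega\setminus F_{s(i)})$. The same event has probability at most $\xi$ under $P_i$. The data-processing inequality gives
$$\mathrm{KL}(Q_i\|P_i)\ge\nu_i\ln(1/\xi)-\ln2=\nu_i/\tau-\ln2.$$
So (10) implies $\sum_{i\le2n}\nu_i=O(kn\tau)$.

Distance to $F_{s(i)}$ is a convex function, and it is at most $2\sqrt k$ on $\Omega$. Since $q_i=\mathbb E_{Q_i}X$, we get $\operatorname{dist}(q_i,F_{s(i)})\le2\sqrt k\,\nu_i$. Put
$$\omega_i=\|q_i-q_{i-1}\|+\operatorname{dist}(q_i,F_{s(i)}).$$
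Combining the two estimates and using $k\sqrt\tau\le1$, we obtain
$$\sum_{i=1}^{2n}\omega_i=O(n\sqrt{k\tau}). \tag{12}$$

**Prices are near all the subspaces on average.** Under cyclic arrivals, every belief occurs among agents $i+1,\dots,i+k$. Hence
$$\max_s\operatorname{dist}(q_i,F_s)\le\omega_{i+1}+\dots+\omega_{i+k}.$$
Under random arrivals, $\operatorname{dist}(q_i,F_{s(i+1)})\le\omega_{i+1}$, and $s(i+1)$ is uniform and independent of $q_i$. Hence
$$\mathbb E\max_s\operatorname{dist}(q_i,F_s)\le k\,\mathbb E\,\omega_{i+1}.$$
In either case, since $n\ge k$,
$$\sum_{i=1}^n\mathbb E\max_s\operatorname{dist}(q_i,F_s)\le k\,\mathbb E\sum_{i=1}^{2n}\omega_i.$$
Property 3 of Lemma 3 and (12) now yield
$$\frac1n\sum_{i=1}^n\mathbb E\|q_i-y^*\|=O\big(k^2\,k^{k^2/2}\sqrt{k\tau}\big)=O(1/k),$$
because $\tau=k^{-k^2-7}$. □

## S4 The tight exponent

**Proof of Theorem 1.** The upper bound follows from Theorem 2.

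For the lower bound, take any well-behaved rule and run the cyclic construction for $2n_0$ trades. Suppose that all prices stay in the box $[-\gamma-d,\gamma+d]^k$. Then (2) supplies (11), so the proof of Theorem 3 applies with $n=n_0$. It places some $q_i$ within $O(1/k)$ of $y^*$. This is impossible for large $k$, because $y^*$ is at distance $d$ from the box.

Some price therefore leaves the box, and so moves by more than $d$. Thus
$$A\big(k,\,2k^{k^2+7}\big)\ge d/\varepsilon_k\ge k^{(1/2-o(1))k^2}. \tag{13}$$

The example can be embedded in any larger number of markets. Add events that every agent considers independent and fair, with opening price $0$ in centered coordinates. The disagreement is unchanged. The expectation $\mathbb E\,e^{-c(X)/\tau}$ factorizes, so the trades in the original markets are also unchanged.

Given $k$ and $n$, let $j\le k$ be the largest integer with $2j^{j^2+7}\le n$. As $\min\{n,k\}\to\infty$, we have $j\to\infty$. Either $j=k$ or $n<2(j+1)^{(j+1)^2+7}$. In both cases,
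$$j^{j^2}\ge\min\{n,k^{k^2}\}^{1-o(1)}.$$
Embedding the $j$-market example behind (13) in $k$ markets gives $A(k,n)\ge\min\{n,k^{k^2}\}^{1/2-o(1)}$. □
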